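# Affine FR matches complete facial reduction on moment relaxations of incoherent binary programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Yang showed that affine FR, which solves one linear program, reduces the Shor relaxation of a binary program at least as much as Sieve-SDP and two forms of partial facial reduction. We extend this comparison to complete facial reduction and to higher moment relaxations, under a checkable hypothesis. Let $\lambda$ be the coherence of the constraints at a relative interior point of the linear relaxation. If $k\lambda$ is below a small absolute constant, then the equations found by affine FR generate the minimal face of the level-$k$ moment matrix, and imposing them restores Slater's condition. The constant does not depend on the number of variables, the number of constraints or the size of the coefficients. The hypothesis is best possible up to the value of this constant.

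**Key Words:** facial reduction, Slater's condition, moment relaxation, sum of squares, coherence, binary optimization

## 1 Introduction

We give a condition under which no facial reduction algorithm (FRA) can improve on affine FR, even when it is applied to a strong semidefinite programming (SDP) relaxation of a binary program.

Facial reduction [1] replaces the positive semidefinite cone by a face that contains the feasible set. Reaching the smallest such face generally requires auxiliary SDPs, so cheaper methods such as partial FR [13] and Sieve-SDP [17] are used instead. Affine FR, due to Hu and Yang [9], obtains a face from the affine hull of the linear programming (LP) relaxation $P$. Their main theorem says that its matrix order is at most the order obtained on the Shor relaxation by Sieve-SDP, or by partial FR with diagonal or diagonally dominant matrices. Building on Tunçel [16], they also note that Slater's condition is restored if $P$ and the binary feasible set $F$ have the same affine hull.

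Hu [5] later determined the minimal face of the Shor relaxation, which reflects only the variables fixed at zero or one in $P$. The reach of partial FR is studied in [8], and the singularity degree of SDP-RLT relaxations in [6]. Hu, Smith and Xu [7] match partial FR of factor width $w$ on every instance, using an LP whose variables are indexed by sets of at most $w$ coordinates. These results do not say when the original LP already finds everything that complete facial reduction finds on a stronger relaxation.

We answer this question in terms of a coherence parameter $\lambda$. It is computed from a relative interior point of $P$, and it is small when no combination of the constraints is dominated by one variable. For $k\lambda<2^{-44}$ we prove the following.

- **Optimality:** Affine FR gives the same matrix order as complete facial reduction on the level-$k$ moment relaxation, even with all products of constraints included. No FRA does better on this or any weaker relaxation.
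- **Regularity:** The equations of affine FR, multiplied by monomials, give the minimal face of the whole moment matrix. This does not require $\operatorname{aff}F=\operatorname{aff}P$.

For every $k\ge2$, both statements fail on an instance with $k\lambda\le16/3$. Our constant is not optimized, and the result is meant as an asymptotic one.

The main step, Proposition 3.1, is a sum-of-squares degree lower bound of order $1/\lambda$ for arbitrary linear systems on the cube. Grigoriev [4] proved such a bound, with much better constants, for the single equation $\sum_i x_i=b$. Saunderson et al. [15] proved a coherence condition in degree two, and Ghosh et al. [3] treat random subspaces. Kunisky [10] uses multiharmonic polynomials to extend incoherent second moments to higher degree. His extension theorem assumes a lower bound on their smallest eigenvalue, whereas our moments must satisfy linear equations exactly. We use the same class of polynomials. We also use Dobrushin's induction for polymer models [2], and we write index sums as operator products in the manner of Mingo and Speicher [12].

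## 2 Preliminaries

### 2.1 SDP relaxations for binary problems

Let
$$P=\{x\in[0,1]^n\mid Ax\le b\}\neq\emptyset,\qquad F=P\cap\{0,1\}^n .$$
An equation is written as two inequalities, and the bounds $0\le x\le1$ are kept out of $A$. A *slack* is an entry of $b-Ax$ or a *bound factor* $x_i$ or $1-x_i$. Let $\mathcal B_j$ be the space of functions on $\{0,1\}^n$ given by polynomials of degree at most $j$.

For $k\geq1$, the *level-$k$ relaxation* $\mathcal R_k$ consists of the linear functionals $L$ on $\mathcal B_{2k}$ with $L(1)=1$ and
$$L(g_1\cdots g_s f^2)\ge0\quad\text{for all slacks }g_1,\dots,g_s\text{ and all }f\in\mathcal B_j,\qquad s\geq0,\ s+2j\le2k. \tag{1}$$
For $j\le k$, the *moment matrix* $M_j(L)\succeq0$ represents the form $(f,g)\mapsto L(fg)$ on $\mathcal B_j$ in the monomial basis. Thus $M_1(L)$ is the usual matrix variable of order $n+1$.

The constraints (1) include those of the Sherali–Adams and Lasserre relaxations with moments of degree at most $2k$, see [11]. The Shor, doubly nonnegative and SDP-RLT relaxations all contain $M_1(\mathcal R_k)$.

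### 2.2 Facial reduction

Every face of the positive semidefinite cone has the form $\{VRV^T\mid R\succeq0\}$ with $V$ of full column rank. Its *order* is the order of $R$. The smallest face containing a nonempty convex set of positive semidefinite matrices is determined by their common kernel. Averaging finitely many of them gives a member with exactly this kernel.

Let $r_k$ be the order of the smallest face containing $M_1(\mathcal R_k)$. This is the order reached by complete facial reduction.

Affine FR takes $\operatorname{range}V=\operatorname{span}\{(1,x)\mid x\in P\}$, so its order is $r_A=\dim P+1$. It *restores Slater's condition* for a relaxation if some $VRV^T$ with $R\succ0$ is feasible. Theorem 4.1 of [9] states that
$$r_A\le r_P^+\le r_P\le r_S=n+1, \tag{2}$$
where the last three orders are obtained on the Shor relaxation by diagonally dominant partial FR, diagonal partial FR and Sieve-SDP.

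The equations of affine FR generate the spaces
$$\mathcal K_j=\operatorname{span}\{\ell f\mid \ell\text{ is affine and vanishes on }P,\ f\in\mathcal B_{j-1}\}.$$

**Lemma 2.1.** *If $L\in\mathcal R_k$ and $1\leq j\le k$, then $\mathcal K_j\subseteq\ker M_j(L)$. In particular, $r_k\le r_A$.*

*Proof.* If $\ell$ vanishes on $P$, then by Farkas' lemma both $\ell$ and $-\ell$ are nonnegative combinations of $1$ and the slacks. So (1) gives $L(-\ell^2f^2)\ge0$ for $f\in\mathcal B_{j-1}$. Since $M_j(L)\succeq0$, its kernel contains $\ell f$. □

### 2.3 A positivity lemma

We write $\|\cdot\|$ for the Euclidean norm or the operator norm. A *contraction* is a constant matrix of norm at most one. The next lemma is in the spirit of Quillen's positivity theorem [14]. Its constants do not depend on $n$.

**Lemma 2.2.** *Let $d\ge1$ and $R=128\sqrt{2d}$. For $1\le i,j\le d$, let $K_{ij}$ be real $n^i\times n^j$ matrices with $K_{ji}=K_{ij}^T$ and*
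$$\sum_{i,j}\|K_{ij}\|R^{i+j-2}\le\tfrac12 . \tag{3}$$
*For $s,t\in\mathbb R^n$ put $\Phi(s,t)=s^Tt+\sum_{i,j}(s^{\otimes i})^TK_{ij}t^{\otimes j}$. Then the coefficients of $s^\beta t^{\beta'}$ in $e^\Phi$, with $|\beta|,|\beta'|\le d$, form a positive definite matrix $G$.*

*Proof.* Put $N=2d$ and $u_0=N/1024$. We express $G$ as an integral of forms on $\mathcal U^{\otimes N}$, where $\mathcal U=\mathbb Re_0\oplus\mathbb R^n$.

*Step 1: the integral formula.* For $p=\max(i,j)$, regard $K_{ij}$ as an operator $\hat K_{ij}$ on $\mathcal U^{\otimes p}$ by padding its shorter side with copies of $e_0$ and extending by zero. This preserves its norm. For $u>0$ and a set $S\subseteq[N]$ of size $p\ge1$, let $W_S$ be the symmetric operator
$$p!\sum_{\max(i,j)=p}u^{-|i-j|/2}\hat K_{ij}$$
acting on the tensor positions in $S$, taken in increasing order. For $\Lambda\subseteq[N]$, define
$$Z_\Lambda=\sum_{\mathcal S}\prod_{S\in\mathcal S}W_S,$$
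where $\mathcal S$ runs over all families of disjoint nonempty subsets of $\Lambda$, including the empty family. The operators in each product commute, so $Z_\Lambda$ is symmetric. Write $Z(u)=Z_{[N]}$.

Let $\Phi_p$ collect the terms of $\Phi$ whose bidegree $(i,j)$ has $\max(i,j)=p$. Put $\hat s=(1,s/\sqrt u)$ and $\hat t=(1,t/\sqrt u)$. A position outside all sets of $\mathcal S$ contributes $\hat s^T\hat t=1+s^Tt/u$. Absorbing the second summand into the singleton sets and using the exponential formula, we get
$$(\hat s^{\otimes N})^TZ(u)\,\hat t^{\otimes N}=\sum_{\mathcal S}\prod_{S\in\mathcal S}\frac{|S|!\,\Phi_{|S|}}{u^{|S|}}=\sum_{M=0}^N\frac{N!\,u^{-M}}{(N-M)!}\,[z^M]\exp\Big(\sum_pz^p\Phi_p\Big).$$
Each factor $N!\,u^{-M}/(N-M)!$ integrates to one against $u^Ne^{-u}du/N!$. Terms with $M>N$ would have total degree above $2d$ in $(s,t)$, so their omission does not affect $G$. Hence, for $f=(f_\beta)_{|\beta|\le d}$,
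$$N!\,f^TGf=\int_0^\infty\xi_u^TZ(u)\xi_u\,u^Ne^{-u}\,du,\qquad \xi_u=\sum_\beta f_\beta\,[s^\beta]\hat s^{\otimes N}. \tag{4}$$

*Step 2: bounds on $Z(u)$.* Let $\kappa_p=p!\sum_{\max(i,j)=p}u_0^{-|i-j|/2}\|K_{ij}\|$. For each $a\in[N]$, writing $p=\max(i,j)$,
$$\sum_{S\ni a}2^{|S|-1}\kappa_{|S|}\le\sum_{i,j}p\,2^{p-1}32^{|i-j|}N^{(i+j-2)/2}\|K_{ij}\|\le\tfrac12 . \tag{5}$$
The last step uses (3), the bound $p\le2^{p-1}$, and the fact that $p-1$ and $|i-j|$ are at most $i+j-2$.

Let $u\ge u_0$, so that $\|W_S\|\le\kappa_{|S|}$. We show by induction on $|\Lambda|$ that $Z_\Lambda$ is invertible and $\|Z_{\Lambda\setminus a}Z_\Lambda^{-1}\|\le2$ for $a\in\Lambda$. We have $Z_\emptyset=I$ and
$$Z_\Lambda Z_{\Lambda\setminus a}^{-1}=I+\sum_{a\in S\subseteq\Lambda}W_S\,Z_{\Lambda\setminus S}Z_{\Lambda\setminus a}^{-1}.$$
Telescoping and induction give $\|Z_{\Lambda\setminus S}Z_{\Lambda\setminus a}^{-1}\|\le2^{|S|-1}$. By (5) the sum has norm at most $1/2$, which proves the claim. Telescoping again gives $\|Z(u)^{-1}\|\le2^N$.

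The same argument applies when every $W_S$ is multiplied by a number in $[0,1]$. So a path of invertible symmetric matrices joins $I$ to $Z(u)$, and
$$Z(u)\succeq2^{-N}I\qquad(u\ge u_0).$$

For $u<u_0$ we have $\|W_S\|\le(u_0/u)^{|S|/2}\kappa_{|S|}$. Assigning each set to its least element gives
$$\|Z(u)\|\le(u_0/u)^d\prod_{a\in[N]}\Big(1+\sum_{S\ni a}\kappa_{|S|}\Big)\le2^N(u_0/u)^d .$$

*Step 3: the sign of the integral.* Let $f\ne0$. The vectors $[s^\beta]\hat s^{\otimes N}$ are nonzero and orthogonal, with squared norms proportional to $u^{-|\beta|}$. Scale $f$ so that $\|\xi_N\|=1$. Then $1\le\|\xi_u\|^2\le(N/u)^d$ for $u\le N$.

The interval $(0,u_0)$ contributes at most $2^N(Nu_0)^d=N^N16^{-N}$ to (4) in absolute value. The integrand is nonnegative elsewhere, and $[N-1,N]$ contributes at least
$$2^{-N}(N-1)^Ne^{-N}\ge\tfrac14N^N(2e)^{-N}>N^N16^{-N}.$$
Thus $f^TGf>0$. □

## 3 Coherence and feasible moments

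For $\bar x\in P$, let $J(\bar x)=\{i\mid0<\bar x_i<1\}$ and $\sigma_i=\sqrt{\bar x_i(1-\bar x_i)}$. Write $A_J$ for the columns of $A$ indexed by $J=J(\bar x)$. The *coherence* at $\bar x$ is
$$\lambda(\bar x)=\max\Big\{\frac{\|c\|_\infty^2}{\sum_{i\in J}\sigma_i^2c_i^2}\ \Big|\ c\ne0\text{ in the row space of }A_J\Big\}, \tag{6}$$
with $\lambda(\bar x)=0$ if that space is zero. It is continuous in $\bar x$ while $J(\bar x)$ stays fixed. In terms of the columns $a_i$ of $A$,
$$\lambda(\bar x)=\max_{i\in J}\ a_i^T\Big(\sum_{j\in J}\sigma_j^2a_ja_j^T\Big)^{\dagger}a_i ,$$
so it can be computed by linear algebra.

**Example 3.1.** Suppose $A\in[-1,1]^{m\times n}$, $AA^T\succeq\rho nI$ and $\bar x\in[\delta,1-\delta]^n$. Then $\lambda(\bar x)\le m/(\rho\delta(1-\delta)n)$. Turning inequalities into equations does not change the row space, so the same bound holds for $Ax=b$. For fixed $\rho,\delta>0$, our results therefore reach levels of order $n/m$.

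In the rest of this section the integral coordinates of $\bar x$ have been substituted out, so that $\bar x\in(0,1)^n$.

**Proposition 3.1.** *Let $d\geq 1$ and $d\lambda(\bar x)\le2^{-43}$. Let $\ell_1,\dots,\ell_m$ be a basis for the span of the entries of $A(x-\bar x)$. There are a finite set $\mathcal H\subset\mathcal B_d$ and a linear functional $L$ on $\mathcal B_{2d}$ with the following properties.*

1. *For $j\le d$, the products $\ell^\beta h$ with $\beta\in\mathbb N^m$, $h\in\mathcal H$ and $|\beta|+\deg h\le j$ form a basis of $\mathcal B_j$.*
2. *$L(1)=1$, $L(x_i)=\bar x_i$, and $L(\ell_if)=0$ for all $f\in\mathcal B_{2d-1}$.*
3. *For $j\le d$ and $f\in\mathcal B_j$ we have $L(f^2)\ge0$, with equality exactly when $f\in\sum_i\ell_i\mathcal B_{j-1}$.*

The proof occupies Sections 3.1 to 3.3.

### 3.1 Integration by parts

Set $\theta=2^{-21}/\sqrt{2d}$, so that $\lambda(\bar x)\le\theta^2$. Let $\Pi$ be the orthogonal projection onto the row space $\mathcal V$ of $A\operatorname{Diag}(\sigma)$, and let $Q=I-\Pi$. By (6), $\|\Pi e_i\|^2\le\sigma_i^2\theta^2$. Hence the vectors
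$$u_i=\Pi e_i/(\theta\sigma_i)\in\mathcal V$$
have norm at most one.

We work in the ordinary polynomial ring $\mathbb R[y]$. Define
$$p_i=\frac{(\Pi y)_i}{\sigma_i}=\theta u_i^Ty,\qquad q_i=\frac{(Qy)_i}{\sigma_i},$$
$$E_i=\frac{1-2\bar x_i}{\sigma_i}\,y_i-y_i^2=(1-2\bar x_i)(p_i+q_i)-\sigma_i^2(p_i+q_i)^2, \tag{7}$$
and put $w_i=1+E_i$ and $E=\operatorname{Diag}(E_1,\dots,E_n)$.

Under the substitution $y_i=(x_i-\bar x_i)/\sigma_i$, the polynomial $w_i$ vanishes exactly when $x_i\in\{0,1\}$. We use this substitution to identify $\mathcal B_j$ with the multilinear polynomials in $y$ of degree at most $j$.

For $v\in\mathcal V$, let
$$\mathcal D_v=\sum_iv_iw_i\partial_i,\qquad T_v=v^Ty+\mathcal D_v=\sum_iv_i(y_i+w_i\partial_i).$$
The operators $T_v$ commute and raise the degree by at most one. The operator $y_i+w_i\partial_i$ maps $1$ to $y_i$, and it maps $y_i$ to the affine polynomial $y_i^2+w_i$. So $T_v$ preserves multilinear polynomials and acts on them as multiplication by $v^Ty$ on the cube. We therefore look for a linear functional $\varphi$ on $\mathbb R[y]$ with
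$$\varphi(T_vg)=0\qquad\text{for }v\in\mathcal V,\ \deg g<D, \tag{8}$$
where eventually $D=2d$.

**Cumulants.** Put $\psi_1=\varphi$. If $\varphi(1)=1$ and $\nu\ge2$, let $\psi_\nu(g_1,\dots,g_\nu)$ be the joint cumulant, that is, the coefficient of $\epsilon_1\cdots\epsilon_\nu$ in $\log\varphi(\prod_j(1+\epsilon_jg_j))$. We view $\psi_\nu$ as a linear functional on polynomials in $\nu$ vector variables $y^1,\dots,y^\nu$, which we call *colours*.

Assume (8). If $g$ is such a polynomial of total degree less than $D$, then
$$\psi_\nu\big((v^Ty^1)g\big)=-\psi_\nu(\mathcal D_v^1g)-\sum_{j=2}^\nu\psi_{\nu-1}\big((\mathcal D_v^jg)|_{y^j=y^1}\big), \tag{9}$$
where $\mathcal D^j_v$ acts on $y^j$. For $\nu=1$ this is (8). For $\nu\ge2$ it suffices to take $g=\prod_jg_j(y^j)$. Work modulo the $\epsilon_j^2$, and put $\Xi=\prod_{j\ge2}(1+\epsilon_jg_j)$. Then
$$0=\varphi(T_v(g_1\Xi))=\varphi((T_vg_1)\Xi)+\sum_{j\ge2}\epsilon_j\,\varphi(g_1(\mathcal D_vg_j)\Xi).$$
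Dividing by $\varphi(\Xi)$ and taking the coefficient of $\epsilon_2\cdots\epsilon_\nu$ gives (9).

**Words.** We now define a class of polynomials that is stable under (9).

- A *$p$-factor* is a matrix $\operatorname{Diag}(p_{\iota(a)}(y^c))_{a\in I}$, for any finite set $I$, map $\iota:I\to[n]$ and colour $c$. A *$q$-factor* is defined in the same way.
- An *end* is a vector $B(\theta Qy^{c_1}\otimes\cdots\otimes\theta Qy^{c_a})$, where $a\ge0$ and the constant matrix $B$ has Frobenius norm at most one. Each $\theta Qy^{c_j}$ is an *end factor*.
- A *word* is a scalar polynomial $\alpha^TC_0Z_1C_1\cdots Z_rC_r\alpha'$, where $\alpha,\alpha'$ are ends, the $C_j$ are contractions, and each $Z_j$ is a $p$-factor or a $q$-factor.

The *degree* of a word is its total number of factors of the three kinds. Tensoring a $p$-factor or a $q$-factor with an identity matrix gives a factor of the same kind. By (7), a diagonal matrix with entries $E_{\iota(a)}(y^c)$ is a sum of six terms, each a contraction times one or two factors.

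**Lemma 3.1.** *Assume (8), and assume $\varphi(1)=1$ if $\nu\ge2$. Let $S_\nu$ be the supremum of $|\psi_\nu(\omega)|$ over words $\omega$ in $\nu$ colours of degree at most $D$, and let $S_0=0$. Then $S_\nu<\infty$, and each such word that contains a $p$-factor satisfies*
$$|\psi_\nu(\omega)|\le12D\theta^2\max(S_\nu,S_{\nu-1}).$$

*Proof.* These words are uniformly bounded on the unit ball. They therefore form a bounded subset of a finite-dimensional space, and $S_\nu<\infty$.

Let $Z=\sum_a\theta(u_{\iota(a)}^Ty^1)e_ae_a^T$ be a $p$-factor of $\omega$; by symmetry we may assume it has colour one. Apply (9) to the $a$-th summand with $v=u_{\iota(a)}$, and sum over $a$. The product rule gives one term for each other factor of $\omega$. If that factor has a different colour, the two colours are identified and $\psi_{\nu-1}$ is applied. Otherwise $\psi_\nu$ is applied. There are fewer than $D$ terms, so it suffices to write each one as $\theta^2$ times a sum of at most twelve words of degree at most $D$.

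Since $u_i\in\mathcal V$, we have $Qu_i=0$ and $u_i^Te_j/\sigma_j=\theta u_i^Tu_j$. This gives
$$\begin{aligned}
\theta\mathcal D_{u_i}p_j&=\theta^2(u_i^Tu_j+u_i^TEu_j),\\
\theta\mathcal D_{u_i}q_j&=\theta^2(u_i^Tu_j\,E_j-u_i^TEu_j),\\
\theta\mathcal D_{u_i}(\theta Qy)&=\theta^2QEu_i.
\end{aligned}$$
By transposing the word, we may assume that the other factor lies to the right of $Z$. Define $U$ by $Ue_a=e_a\otimes u_{\iota(a)}$. Its columns are orthogonal and have norm at most one, so $U$ is a contraction.

Suppose first that the other factor is a diagonal factor $Z'$, with map $\iota'$ and corresponding contraction $U'$. Let $X$ be the product between $Z$ and $Z'$. For any $n\times n$ matrix $Y$,
$$\big(U^T(X\otimes Y)U'\big)_{aa'}=X_{aa'}\,u_{\iota(a)}^TYu_{\iota'(a')}.$$
Hence $ZXZ'$ is replaced by $\theta^2$ times
$$\begin{cases}U^T(X\otimes I)U'+U^T(X\otimes I)(I\otimes E)U'&\text{if $Z'$ is a $p$-factor},\\ U^T(X\otimes I)U'\operatorname{Diag}(E_{\iota'(a')})-U^T(X\otimes I)(I\otimes E)U'&\text{if $Z'$ is a $q$-factor}.\end{cases}$$
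These expressions give seven and twelve words, respectively.

Suppose next that the other factor belongs to $\alpha'$. After permuting columns of $B$, write $\alpha'=B(z\otimes\theta Qy)$, where $z$ is the tensor product of the remaining end factors. The vector $\alpha''=\sum_jB(z\otimes e_j)\otimes e_j$ is an end, because its coefficient matrix is a rearrangement of $B$. If $X$ is the product between $Z$ and $\alpha'$, then $ZX\alpha'$ is replaced by
$$\theta^2\,U^T(X\otimes I)(I\otimes E)(I\otimes Q)\alpha''.$$
This gives six words.

In every case two factors are removed and at most two are created, so the degree does not increase. □

### 3.2 Constructing the functional

Call a polynomial $h$ *invariant* if $h(y)=h(Qy)$. Equivalently, its derivative along every $v\in\mathcal V$ is zero. Write $\ell_i=v_i^Ty$, so that $v_1,\dots,v_m$ is a basis of $\mathcal V$, and put $T^\beta=\prod_iT_{v_i}^{\beta_i}$.

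Choose a homogeneous basis $\mathcal H$ of the multilinear invariants of degree at most $d$. Extend it to a homogeneous basis $\mathcal H'$ of all invariants.

**Lemma 3.2.** *For $D\le2d$, the polynomials $T^\beta h$ with $h\in\mathcal H'$ and $|\beta|+\deg h\le D$ form a basis of $\mathbb R[y]_{\le D}$.*

*Proof.* Suppose a functional satisfies (8) and vanishes on the invariants of degree at most $D$. A one-colour word with no $p$-factor is invariant. Thus Lemma 3.1 gives $S_1\le12D\theta^2S_1$, and so $S_1=0$. Since $y_i=\sigma_i(p_i+q_i)$, the words span $\mathbb R[y]_{\le D}$, and the functional vanishes on this space.

It follows that $\mathbb R[y]_{\le D}$ is spanned by its invariants and the polynomials $T_vg$ with $\deg g<D$. By induction on $D$, the stated family spans. It has as many members as the basis $\{\prod_i(v_i^Ty)^{\beta_i}h\}$ of the same space, so it is a basis. □

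Define $\varphi$ on $\mathbb R[y]_{\le2d}$ by
$$\varphi(h)=h(0),\qquad\varphi(T^\beta h)=0\quad(\beta\ne0),$$
and extend it linearly in any way to higher degrees. The $T_v$ commute, so Lemma 3.2 shows that (8) holds for all $D\le2d$. Let $L$ be the restriction of $\varphi$ to $\mathcal B_{2d}$.

*Proof of parts 1 and 2 of Proposition 3.1.* The products in part 1 are the polynomials $T^\beta h$ with $h\in\mathcal H$, so they are independent.

To see that they span, declare the multilinear monomials orthonormal. On multilinear polynomials, the degree-raising part of $T_v$ is adjoint to differentiation along $v$. Hence a homogeneous multilinear polynomial of degree $j$ is a multilinear invariant plus the degree-$j$ part of some $\sum_iT_{v_i}g_i$ with $g_i\in\mathcal B_{j-1}$. Induction on $j$ proves part 1.

For part 2, note that $y_i=T_{\Pi e_i}1+(Qy)_i$. So $\varphi(y_i)=0$, which means $L(x_i)=\bar x_i$. The other claims follow from $\varphi(1)=1$ and (8). □

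**Lemma 3.3.** *Let $D\le2d$. A word $\omega$ in $\nu$ colours with degree between $1$ and $D$ satisfies*
$$|\psi_\nu(\omega)|\le(12D\theta^2)^{\max(\nu-1,1)}.$$

*Proof.* Put $\delta=12D\theta^2<1$. On invariants of degree at most $2d$, $\varphi$ is evaluation at zero and is therefore multiplicative. Thus $\psi_\nu$ vanishes on words with no $p$-factor, except for constant words when $\nu=1$. Those have absolute value at most one.

Lemma 3.1 now gives $S_1\le\max(1,\delta S_1)$, so $S_1\le1$. It then gives the bound $\delta$ for one-colour words of positive degree. For $\nu\ge2$ it gives $S_\nu\le\delta\max(S_\nu,S_{\nu-1})$, so $S_\nu\le\delta S_{\nu-1}$. □

### 3.3 Positivity

*Proof of part 3 of Proposition 3.1.* By part 1, each $f\in\mathcal B_j$ can be written as $h+\sum_i\ell_ig_i$, with $g_i\in\mathcal B_{j-1}$ and a unique $h\in\operatorname{span}\mathcal H$. Part 2 gives $L(f^2)=L(h^2)$. It remains to show that $L(h^2)>0$ for $h\ne0$.

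The product on the cube of multilinear polynomials $h$ and $h'$ has the multilinear representative
$$\sum_{S\subseteq[n]}\Big(\prod_{i\in S}w_i\Big)(\partial_Sh)(\partial_Sh'),\qquad\partial_S=\prod_{i\in S}\partial_i. \tag{10}$$
Indeed, for monomials this formula replaces each $y_i^2$ by $y_i^2+w_i$.

Introduce variables $s,t\in\mathbb R^n$ and put
$$\Gamma=s^TQy+t^TQy+s^TEt .$$
We have $e^{s^Tt+\Gamma}=e^{s^TQy}e^{t^TQy}\sum_\beta w^\beta s^\beta t^\beta/\beta!$. Apply $h(\partial_s)h(\partial_t)$ at $s=t=0$. Since $h$ is multilinear and its derivatives are invariant, the result is (10) with $h'=h$. It therefore suffices to prove that the coefficient matrix of $e^{s^Tt}\varphi(e^\Gamma)$, up to degree $d$ in each of $s$ and $t$, is positive definite. We discard all terms beyond these degrees.

The moment–cumulant formula gives
$$e^{s^Tt}\varphi(e^\Gamma)=e^\Phi,\qquad\Phi=s^Tt+\sum_{\nu\ge1}\frac{\psi_\nu(\Gamma,\dots,\Gamma)}{\nu!}.$$
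For $\nu=a+a'+c$, define the matrix
$$\Psi_{a,a',c}=\psi_\nu\Big(\bigotimes_{j=1}^cE(y^j)\otimes\Big(\bigotimes_{j=c+1}^{c+a}Qy^j\Big)\Big(\bigotimes_{j=c+a+1}^{\nu}Qy^j\Big)^T\Big),$$
where $\psi_\nu$ is applied entrywise. It is zero for $c=0$, because $\varphi$ evaluates invariants at zero. So $\Phi$ has the form required in Lemma 2.2, with
$$K_{ij}=\sum_{c=1}^{\min(i,j)}\frac{\Psi_{i-c,j-c,c}}{(i-c)!\,(j-c)!\,c!}.$$
The symmetry of cumulants gives $K_{ji}=K_{ij}^T$.

Multiply the matrix inside $\psi_\nu$ by unit vectors on the left and right. The result is
$$\theta^{-a-a'}\alpha^T\big(E(y^1)\otimes\cdots\otimes E(y^c)\big)\alpha'$$
for two ends $\alpha,\alpha'$. The middle matrix is a product of $c$ diagonal matrices with entries (7). We thus obtain $\theta^{-a-a'}$ times a sum of $6^c$ words, each of positive degree at most $a+a'+2c\le\min(2\nu,2d)$. Lemma 3.3 yields
$$\|\Psi_{a,a',c}\|\le6^c\,\theta^{-a-a'}(24\nu\theta^2)^{\max(\nu-1,1)}.$$

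We now verify (3). Put $\varepsilon=\theta R=2^{-14}$. The term with $\nu=1$ contributes at most $144\theta^2$. For $\nu\ge2$ and $c\geq1$, the powers of $\theta$ and $R$ combine to $\varepsilon^{a+a'+2c-2}\le\varepsilon^{\nu-1}$. Also,
$$\sum_{a+a'+c=\nu}\frac{6^c}{a!\,a'!\,c!}=\frac{8^\nu}{\nu!},\qquad\frac{\nu^{\nu-1}}{\nu!}\le e^{\nu-1}.$$
Since $192e\,\varepsilon<1/30$, we conclude that
$$\sum_{i,j}\|K_{ij}\|R^{i+j-2}\le144\theta^2+8\sum_{\nu\ge2}(192e\,\varepsilon)^{\nu-1}<144\theta^2+\frac8{29}<\frac12 .$$
Lemma 2.2 completes the proof. □

## 4 Theoretical comparisons

We return to the original variables. Let $J$ be the set of coordinates that are neither identically zero nor identically one on $P$, and let $m_0=|J|-\dim P$. Every relative interior point $\bar x$ of $P$ has $J(\bar x)=J$. Our main result is the following.

**Theorem 4.1.** *Let $k\ge1$. Suppose that some $\bar x\in P$ satisfies*
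$$J(\bar x)=J\quad\text{and}\quad k\lambda(\bar x)<2^{-44}. \tag{11}$$

1. *Affine FR attains the order of complete facial reduction at every level up to $k$:*
$$r_A=r_k=\dots=r_1\le r_P^+\le r_P\le r_S=n+1 .$$
2. *The common kernel of the matrices $M_k(L)$, $L\in\mathcal R_k$, is $\mathcal K_k$. The order of their minimal face is the coefficient of $z^k$ in $(1+z)^{|J|}(1-z)^{m_0-1}$.*
3. *Let $K\subseteq\mathbb S^{n+1}_+$ be any SDP relaxation containing $M_1(\mathcal R_k)$. Every face containing $K$ has order at least $r_A$, and affine FR restores Slater's condition for $K$.*

*For each $k\ge2$ there is an instance with $J(\bar x)=J$, $k\lambda(\bar x)\le16/3$ and $r_k<r_A$.*

*Proof.* Combine (2) with Corollary 4.1, Lemma 4.2 and Example 4.2. □

### 4.1 Complete facial reduction

**Lemma 4.1.** *If $x'\in P$ and $k\lambda(x')\le2^{-44}$, then there is $L_{x'}\in\mathcal R_k$ with $L_{x'}(x)=x'$.*

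*Proof.* Substitute the integral coordinates of $x'$ and apply Proposition 3.1 at $x'$ with $d=2k$. By part 2, each entry of $b-Ax$ in (1) may be replaced by its nonnegative value at $x'$. The remaining slacks form a product $\pi$ of bound factors, and $\pi^2=\pi$ on the cube. Since $\deg(\pi f)\le2k$, part 3 gives
$$L_{x'}(\pi f^2)=L_{x'}((\pi f)^2)\ge0 .\qquad\square$$

Let $\Omega$ be the set of points of $P$ that satisfy (11). It is relatively open in $P$. If it is nonempty, it therefore contains a nonempty open subset of $\operatorname{aff}P$.

**Corollary 4.1.** *Under (11), $r_k=\dots=r_1=r_A$, and part 3 of Theorem 4.1 holds.*

*Proof.* For $x'\in\Omega$, the first column of $M_1(L_{x'})$ is $(1,x')$. These vectors span the range of the matrix $V$ used by affine FR. So a suitable average $L$ of finitely many $L_{x'}$ has $\operatorname{range}M_1(L)\supseteq\operatorname{range}V$.

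Lemma 2.1 gives the reverse inclusion for every member of $\mathcal R_k$. Thus $r_k=r_A$, and $M_1(L)=VRV^T$ with $R\succ0$. This matrix belongs to $K$, which proves part 3. Finally, (11) also holds at all lower levels. □

**Lemma 4.2.** *Under (11), part 2 of Theorem 4.1 holds.*

*Proof.* By Lemma 2.1, the common kernel contains $\mathcal K_k$. Modulo $\mathcal K_k$, we may substitute the coordinates outside $J$. We do so, and apply Proposition 3.1 at $\bar x$ with $d=2k$.

Small displacements of $\bar x$ along $\ker A_J$ stay in $P$. Hence every affine function vanishing on $P$ lies in the span of $\ell_1,\dots,\ell_m$. Choose this basis so that $\ell_1,\dots,\ell_{m_0}$ span the affine functions vanishing on $P$. The vectors $\tau=(\ell_i(x'))_i$, for $x'\in\Omega$, then cover a nonempty open subset of $\{0\}^{m_0}\times\mathbb R^{m-m_0}$.

Let $f$ be in the common kernel. Expand it as $f=\sum_\beta\ell^\beta h_\beta$, where $h_\beta\in\operatorname{span}\mathcal H$ and $\deg h_\beta\le k-|\beta|$. Fix $x'\in\Omega$. By a triangular change of basis, part 1 of Proposition 3.1 also holds with $\ell-\tau$ in place of $\ell$. Part 3, applied at $x'$, gives
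$$f\in\sum_i(\ell_i-\tau_i)\mathcal B_{k-1}.$$
This space is spanned by the basis elements $(\ell-\tau)^\beta h$ with $\beta\ne0$. So the component of $f$ with $\beta=0$ in the new basis vanishes:
$$\sum_\beta\tau^\beta h_\beta=0 .$$
Varying $x'$ shows that $h_\beta=0$ whenever $\beta_1=\dots=\beta_{m_0}=0$. Thus $f\in\mathcal K_k$.

To count dimensions, let $H(z)=\sum_{h\in\mathcal H}z^{\deg h}$. Part 1 of Proposition 3.1 gives
$$H(z)(1-z)^{-m}\equiv(1+z)^{|J|}\pmod{z^{k+1}}.$$
A basis of $\mathcal B_k/\mathcal K_k$ is given by the products $\ell^\beta h$ of degree at most $k$ that avoid $\ell_1,\dots,\ell_{m_0}$. Their number is
$$[z^k]\,H(z)(1-z)^{-(m-m_0)-1}=[z^k]\,(1+z)^{|J|}(1-z)^{m_0-1}.\qquad\square$$

The next example lies outside the sufficient condition $\operatorname{aff}F=\operatorname{aff}P$ of [9].

**Example 4.1.** Let $n$ be even and $a_i=1+2^{-i}$, and impose $a^Tx=\sum_{i\le n/2}a_i$. The subset sums of $a$ are distinct, so $F$ is a single point. The polytope $P$ has dimension $n-1$ and contains a point $\bar x$ whose coordinates all equal one number in $[1/2,3/5]$. At this point $\lambda(\bar x)<10/n$. Theorem 4.1 therefore applies for all $k\le2^{-44}n/10$.

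### 4.2 Other reduction methods

Part 3 of Theorem 4.1 covers every method that returns a face containing the relaxation. This includes Sieve-SDP, and partial FR with any inner approximation and any number of steps.

The method of [7] may cut off feasible matrices, so it needs a separate argument. Its input is an affine set $\mathcal L\subseteq\mathbb S^{n+1}$ and a width $w\geq2$. It starts from $\mathcal W=\mathbb R^{n+1}$ and repeatedly replaces $\mathcal W$ by the span of the first columns of the matrices $M_1(L)$. Here $L$ ranges over the functionals on $\mathcal B_w$ that are nonnegative on products of $w$ bound factors and satisfy $M_1(L)\in\mathcal L$ and $\operatorname{range}M_1(L)\subseteq\mathcal W$. The resulting order is $\dim\mathcal W$.

**Corollary 4.2.** *Assume (11), $M_1(\mathcal R_k)\subseteq\mathcal L$ and $w\le2k$. After any number of iterations, this method has order at least $r_A$.*

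*Proof.* Suppose $\mathcal W\supseteq\operatorname{range}V$, as holds initially. By Lemma 2.1, every $L_{x'}$ with $x'\in\Omega$ is admissible. The corresponding first columns span $\operatorname{range}V$, so the inclusion persists. □

If a few variables cause large coherence, one can use a point at which they are integral.

**Corollary 4.3.** *If any $\bar x\in P$ satisfies $k\lambda(\bar x)<2^{-44}$, then*
$$0\le r_A-r_k\le n-|J(\bar x)|+\operatorname{rank}A .$$

*Proof.* Lemma 4.1 applies to all small displacements of $\bar x$ that are supported on $J(\bar x)$ and lie in $\ker A$. The corresponding first columns show that $r_k\ge|J(\bar x)|-\operatorname{rank}A+1$. Now use $r_k\le r_A\le n+1$. □

### 4.3 Tightness

**Example 4.2.** Let $k\ge2$ and $n=2k-1$, and impose
$$k\sum_{i=1}^{k-1}x_i+(k-1)\sum_{i=k}^{2k-1}x_i=k(k-1).$$
The point $\bar x=\frac12\mathbf 1$ is feasible, so $r_A=2k-1$. Moreover,
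$$k\lambda(\bar x)=\frac{4k^2}{(k-1)(2k-1)}\le\frac{16}3 .$$

At a binary solution the first sum is divisible by $k-1$. Hence $F$ has exactly two points, the indicator vectors of the two groups of variables.

The indicator function of a point of the cube is a product of $n$ bound factors. Since $2k=n+1$, (1) applies to this product and to its product with any slack. So every $L\in\mathcal R_k$ is an expectation over $F$, and $r_k=2<r_A$.

Taking $m$ copies on disjoint variables leaves $\lambda$ unchanged. The same argument in each copy gives $r_k=m+1$, while $r_A=(2k-2)m+1$.

## 5 Conclusion

When the constraints have coherence $\lambda$ at a relative interior point of $P$, the single LP of affine FR identifies the minimal face of the moment matrix up to a level proportional to $1/\lambda$. No guarantee in terms of $\lambda$ alone can reach a larger order of magnitude.

The result has two limitations. The constant $2^{-44}$ is far too small for instances of practical size. Small coherence also forces $\operatorname{rank}A_J=\operatorname{tr}\Pi\le\lambda|J|/4$, and it excludes formulations with sparse rows or assignment constraints. Improving the constant and treating such constraints are natural next questions.
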